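\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fj}{\mathfrak{j}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
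\newtheorem{propo}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theo]{Assumption}
\newtheorem{defi}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}

\title{Multilevel Monte Carlo and deep neural network approximations of elliptic PDEs with variable diffusion, drift and killing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Dirichlet problems for linear elliptic equations with a H\"older continuous diffusion coefficient and bounded drift and killing, on domains with a uniform exterior ball condition. Suppose that the coefficients, the source, the Lipschitz boundary datum and the distance to the boundary can be approximated to accuracy $\nu$ by ReLU networks with $O(\nu^{-\eta})$ parameters. We prove that the solution can be approximated uniformly to accuracy $\eps$ with $\eps^{-\max\{2,\eta\}}$ parameters, up to a factor that is polynomial in $\log(1/\eps)$, the dimension, the bounds on the data and the expected lifetime of the killed diffusion. For $\eta\ge2$ the exponent is optimal. This extends and sharpens a theorem of Kleinberg and Kruse (arXiv:2608.09494) on constant coefficients and convex domains. The networks realize a multilevel branching Monte Carlo estimator whose cost obeys the same bound.
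\end{abstract}

\section{Introduction \& Problem formulation}

The object of this paper is the function $w\colon D\to\R$ given by
\begin{equation}\label{eq:w}
w(x)=\E_x\Big[\Gamma_\tau h_0(\tau,X_\tau)+\int_0^\tau\Gamma_s h_1(s,X_s)\,ds\Big],
\qquad \Gamma_s=\exp\Big(-\int_0^s c(X_t)\,dt\Big).
\end{equation}
Here $X$ is the diffusion with generator $\cA=\frac12\tr(\sigma\sigma^\top D^2)+\langle b,\nabla\rangle$ and $\tau$ is its first exit time from a bounded open set $D\subseteq\R^d$. If $h_0(t,x)=g(x)$ and $h_1(t,x)=f(x)$, then by It\^o's formula $w$ coincides with any solution $u\in C(\overline D)\cap C^2(D)$ of
\begin{equation}\label{eq:pde}
\tfrac12\tr(\sigma\sigma^\top D^2u)+\langle b,\nabla u\rangle-cu+f=0\quad\text{in }D,\qquad u=g\quad\text{on }\partial D.
\end{equation}
We ask how large an artificial neural network (ANN) must be to approximate $w$ uniformly on $D$, compared with the ANNs needed for the data. We write $\|\cdot\|$ for Euclidean and operator norms and $r(x)=\dist(x,\partial D)$. The following hypotheses are in force throughout.

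\begin{assumption}\label{ass}
Let $d\in\N$, $K\ge2$ and $0<\alpha\le\gamma\le1$.
\begin{enumerate}[label=(A\arabic*)]
\item $D$ is open and nonempty with $\diam(D)\le K$. Every point of $\partial D$ lies on the boundary of an open ball of radius $1/K$ that is disjoint from $D$.
\item The coefficients $\sigma\colon\R^d\to\R^{d\times d}$, $b\colon\R^d\to\R^d$, $c\colon\R^d\to[0,K]$ are Borel, with $\|\sigma\|,\|\sigma^{-1}\|,\|b\|\le K$ and $\|\sigma(x)-\sigma(y)\|\le K\|x-y\|^\alpha$.
\item $h_0,h_1\colon[0,\infty)\times\overline D\to[-K,K]$ are Borel and $|h_0(s,x)-h_0(t,y)|\le K(|s-t|+\|x-y\|)^\gamma$.
\item $\E_x[\int_0^\tau\Gamma_s\,ds]\le K$ for all $x\in D$.
\end{enumerate}
\end{assumption}

Condition (A4) bounds the norm of the solution map $f\mapsto u$ on bounded functions. It is automatic for constant drift (Remark~\ref{rem:lifetime}). For $\nu\in(0,1]$, a \emph{$\nu$-approximation of the data} is a tuple $(\sigma^\nu,b^\nu,c^\nu,r^\nu,h_0^\nu,h_1^\nu)$ of Borel functions, each within $\nu$ of the corresponding member of $(\sigma,b,c,r,h_0,h_1)$, uniformly on $D$ or on $[0,\infty)\times D$. We fix one for every $\nu$ and assume that its size, or its evaluation cost, is at most $\bC\nu^{-\eta}$, where $\bC\ge1$ and $\eta\ge0$.

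Probabilistic ANN constructions for \eqref{eq:pde} start from Muller's Walk-on-Spheres method \cite{Muller}. Grohs and Herrmann \cite{GH} treated the Poisson equation on convex domains in $L^2$. Beznea et al.\ \cite{Beznea} obtained uniform bounds for the same equation. For Lipschitz data, and up to logarithms and powers of $d$, their networks are larger than the data networks by a factor $\eps^{-24}$ under an exterior ball condition, and by a factor $\eps^{-2}$ on convex and nearly convex domains. Every sample contains copies of the most accurate data networks, so even the second bound is no better than $\eps^{-2-\eta}$.

The work closest to ours is that of Kleinberg and Kruse \cite{KK}. They consider \eqref{eq:w} for Brownian motion on a convex domain, with $c=0$. For $h_1=0$ and a Lipschitz function $h_0$ that is itself an ANN, \cite[Theorem~5.6]{KK} gives networks of size polynomial in $d$ and $\eps^{-1}$. The proof uses $O(\eps^{-14})$ walks of $O(\eps^{-5})$ steps. Constant drift and killing are reached through the substitution $u=e^{-\langle b,x\rangle}w$. The resulting bounds for $u$ involve $\sup_{x,y\in D}e^{\langle b,x-y\rangle}$, which equals $e^d$ for $b=(1,\dots,1)$ on the unit cube.

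For variable coefficients there are walks on spheres and ellipsoids \cite{ENS,MR}, extensions of Walk-on-Spheres \cite{Sawhney,CGZ}, and a multilevel Euler method of cost $\eps^{-2}$ up to logarithms at a single point \cite{GB}. Marwah, Lipton and Risteski \cite{MLR} construct networks of size $d^{O(\log(1/\eps))}$ under smoothness and spectral assumptions.

Our results have two parts. The first, Theorem~\ref{thm:MC}, is a Monte Carlo estimator $\bar w$ with $\E[\sup_D|w-\bar w|]\le\eps$ whose evaluation costs at most
\begin{equation}\label{eq:bound}
\bC\,\big(dK\log(e/\eps)\big)^{q}\,\eps^{-\max\{2,\eta/\gamma\}},
\end{equation}
where $q$ depends only on $\alpha$ and $\eta$.

The second part is the main result, Theorem~\ref{thm:ANN}. If the $\nu$-approximations are ReLU networks, then $w$ is approximated uniformly within $\eps$ by a ReLU network whose number of parameters is at most \eqref{eq:bound}. Compared with \cite{KK}, all coefficients may vary, the drift enters polynomially, a source is included, $D$ need not be convex, and the data networks need no Lipschitz bounds. For Lipschitz $h_0$ the exponent is $\max\{2,\eta\}$. When $\eta>0$ this improves on \cite{Beznea} already for the Laplacian on convex domains. When $\eta\ge2$ it is optimal (Proposition~\ref{prop:lower}): the solution is then approximable with the same exponent as the data.

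The estimator is a telescoping sum. Level $l$ sees all data, including the boundary, only at a resolution of about $2^{-l}$, and we need each sample of this level to be of order $2^{-\gamma l}$. Two effects work against this. A walk that starts at distance $2^{-l}$ from the boundary occasionally travels far, and the weights that correct for variable coefficients can grow exponentially along the walk. One branching rule controls both (Lemmas~\ref{lem:importance} and~\ref{lem:branch}). The population stays polynomially bounded with overwhelming probability, so it fits into a network of fixed architecture.

Several ingredients are borrowed. Multilevel Monte Carlo is due to Heinrich \cite{Heinrich} and Giles \cite{Giles}. Jacot \cite{Jacot} applied it to a hierarchy of approximations of the drift of an SDE, and observed that for cost exponents above $2$ solving the SDE is as cheap as evaluating the drift. Splitting goes back to \cite{KH}; Giles and Bernal \cite{GB} use it to reduce the multilevel variance near the boundary. Our weight is a variant of the randomized parametrix \cite{BK}, derived by the device of Bass and Perkins \cite{BP}. Blanchet, Jin and Liu \cite{BJL} use short-time parametrix estimators for exact simulation. We claim no novelty for this principle, but prove the quantitative form that we need. Killing is handled by exponential clocks, as in delta tracking \cite{Sawhney}. Approximate distances, a deterministic number of steps and a union bound over a fine grid come from \cite{Beznea}, and tracking physical time along the walk comes from \cite{KK}.

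Section~\ref{sec:rep} contains a resolvent identity and boundary estimates. Section~\ref{sec:walk} constructs the walk. Section~\ref{sec:error} defines and analyzes the estimator, and Section~\ref{sec:ANN} turns it into a network.

\section{A resolvent-based Feynman-Kac representation}\label{sec:rep}

The martingale problem for a bounded, continuous, uniformly positive definite diffusion matrix and a bounded Borel drift is well posed, and its solution is strong Markov \cite[Theorem~7.2.1]{SV}. If two such sets of coefficients agree on a bounded open set, the laws agree up to the exit from that set \cite[Theorem~10.1.1]{SV}. Thus $X$ is well defined, and $\tau<\infty$ almost surely by uniform ellipticity.

\begin{remark}\label{rem:lifetime}
Condition (A4) holds if $c\ge1/K$. After replacing $K$ by $K^4$, it also holds if $\langle b,e\rangle\ge0$ on $D$ for some unit vector $e$, and in particular for every constant $b$. Indeed, $\varphi(x)=(\langle x,e\rangle-\inf_{y\in D}\langle y,e\rangle)^2$ then satisfies $0\le\varphi\le K^2$ and $\cA\varphi\ge K^{-2}$ on $D$, so $\E_x[\tau]\le K^4$.
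\end{remark}

From now on we fix $\eps\in(0,1)$ and set
\begin{equation}\label{eq:par}
\begin{gathered}
N=\lceil C_0\,dK\alpha^{-2}\log(e/\eps)\rceil,\qquad \lambda=N^{-15/\alpha},\qquad M=N^2\lceil N^{23}\lambda^{-2}\rceil,\\
L=\lceil\gamma^{-1}\log_2(N^2M/\eps)\rceil,\qquad \delta=2^{-L},\qquad r_\delta=\max\{r,\delta\}.
\end{gathered}
\end{equation}
The number $\lambda$ will be the relative step length, $M$ the number of steps and $L$ the finest level. The letter $C$ denotes absolute constants that may change from line to line and do not depend on $C_0$. The absolute constant $C_0$ is chosen last and large, so that inequalities such as $CdK\le N$ may be used freely. Since $L\le CN\log N$ and $\alpha^2N\ge C_0$, we have
\begin{equation}\label{eq:small}
N^{55}\le M\le N^{56/\alpha},\qquad L\le N^{3/2},\qquad \frac{\eps}{M^2}\le\delta^\gamma\le\frac{\eps}{N^2M},\qquad e^{-\alpha N^2/2}\le\delta^4.
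\end{equation}

For bounded Borel functions $g_0,g_1$ on $[0,\infty)\times\overline D$ put
\[
v[g_0,g_1](t,x)=\E_x\Big[\Gamma_\tau g_0(t+\tau,X_\tau)+\int_0^\tau\Gamma_sg_1(t+s,X_s)\,ds\Big].
\]
We shall use the three functions
\[
v=v[h_0,h_1],\qquad V=v[0,r_\delta^{-2}],\qquad \phi(x)=\E_x\Big[\sup_{s\le\tau}r(X_s)^\gamma\Big].
\]
Note that $w=v(0,\cdot)$, that $|v|\le K+K^2$, and that $V$ does not depend on $t$.

\begin{lemma}\label{lem:resolvent}
Let $\bar v=v[g_0,g_1]$, $x\in D$, $t\ge0$ and $\rho>0$. Let $\widetilde S$ be exponential with mean $\rho^2$ and independent of $X$. Then
\[
\bar v(t,x)=\E_x\big[\ind_{\{\tau\le \widetilde S\}}g_0(t+\tau,X_\tau)\big]+\E_x\big[\ind_{\{\widetilde S<\tau\}}\big((1-\rho^2c)\bar v+\rho^2g_1\big)(t+\widetilde S,X_{\widetilde S})\big].
\]
\end{lemma}

\begin{proof}
For $s\le\tau$ let $\Upsilon_s=\Gamma_s^{-1}\big(\Gamma_\tau g_0(t+\tau,X_\tau)+\int_s^\tau\Gamma_{s'}g_1(t+s',X_{s'})\,ds'\big)$. This function of $s$ is absolutely continuous, with derivative $c(X_s)\Upsilon_s-g_1(t+s,X_s)$. Integrating the derivative of $e^{-s/\rho^2}\Upsilon_s$ gives
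\[
\Upsilon_0=e^{-\tau/\rho^2}g_0(t+\tau,X_\tau)+\int_0^\tau\rho^{-2}e^{-s/\rho^2}\big((1-\rho^2c(X_s))\Upsilon_s+\rho^2g_1(t+s,X_s)\big)\,ds.
\]
On $\{s<\tau\}$ the conditional expectation of $\Upsilon_s$ given the path up to time $s$ is $\bar v(t+s,X_s)$, and that of $|\Upsilon_s|$ is bounded by (A4). The claim follows from Fubini's theorem.
\end{proof}

\begin{lemma}\label{lem:boundary}
For all $x\in D$ and $t\ge0$,
\begin{enumerate}[label=(\roman*)]
\item $|v(t,x)-h_0(t,x)|\le N^{14}r_\delta(x)^\gamma$,
\item $r(x)^\gamma\le\phi(x)\le N^{13}r_\delta(x)^\gamma$, and
\item $0\le V(x)\le N^{19}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:tail}
\PP_x(\tau>\ell^2)\le N^2r(x)/\ell\qquad\text{for }0<\ell\le N^{-5}.
\end{equation}
We may assume $r(x)<\ell$. Let $z$ be the centre of an exterior ball at a boundary point nearest to $x$, and let $a(y)=\|y-z\|-1/K$. Then $a(x)\le r(x)$, and on $\overline D$ we have $a\ge0$, $\|\nabla a\|=1$ and $\cA a\le dK^3$. Where also $a\le\ell$,
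\[
\cA\big(a(2\ell-a)\big)=2(\ell-a)\cA a-\|\sigma^\top\nabla a\|^2\le2\ell dK^3-K^{-2}\le-\tfrac12K^{-2}.
\]
Let $\vartheta$ be the first time at which $a(X)=\ell$. It\^o's formula yields
$\ell^2\PP_x(\vartheta\le\tau)+\frac12K^{-2}\E_x[\tau\wedge\vartheta]\le2\ell r(x)$.
Hence $\PP_x(\tau>\ell^2)\le(2+4K^2)r(x)/\ell$, which gives \eqref{eq:tail}.

Integration of \eqref{eq:tail} shows that $\E_x[\tau\wedge\ell^2]\le2N^2r(x)\ell$. By Doob's inequality,
\[
\E_x\Big[\sup_{s\le\tau\wedge\ell^2}\|X_s-x\|^2\Big]\le10dK^2\,\E_x[\tau\wedge\ell^2]\le N^4r(x)\ell.
\]
So $\Theta=\min\{1,\tau+\sup_{s\le\tau}\|X_s-x\|\}$ satisfies $\PP_x(\Theta>2\ell)\le2N^4r(x)/\ell$. The choice $\ell=sN^{-5}$ gives $\PP_x(\Theta>s)\le2N^9r(x)/s$ for $s\le1$. Therefore
\[
\E_x[\Theta]\le\delta+2N^9r(x)\log(1/\delta)\le N^{12}r_\delta(x).
\]
We have $|h_0(t+\tau,X_\tau)-h_0(t,x)|\le2K\Theta^\gamma$ and $1-\Gamma_\tau\le K\Theta$. The Markov property and (A4) give
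$\E_x[\int_0^\tau\Gamma_s\,ds]\le\E_x[\tau\wedge1]+K\PP_x(\tau>1)\le(1+K)\E_x[\Theta]$.
Thus $|v-h_0|\le4K^2\E_x[\Theta^\gamma]$, and Jensen's inequality proves (i). Item (ii) follows in the same way from $r(x)\le\sup_{s\le\tau}r(X_s)\le r(x)+K\Theta$.

For (iii) let $\mathcal O(s)=\sup_{x\in D}\E_x[\int_0^\tau\Gamma_t\ind_{\{r(X_t)\le s\}}\,dt]\le K$. By the strong Markov property the supremum may be restricted to points with $r(x)\le s$. If $s\le N^{-8}$, then \eqref{eq:tail} with $\ell=2N^2s$ gives $\mathcal O(s)\le\ell^2+\mathcal O(s)/2$, so $\mathcal O(s)\le8N^4s^2$. Together with $\mathcal O\le K$ this shows $\mathcal O(s)\le N^{17}s^2$ for all $s>0$. Since $r_\delta^{-2}\le1+\int_\delta^12s^{-3}\ind_{\{r\le s\}}\,ds$, we obtain $V\le K+2N^{17}\log(1/\delta)\le N^{19}$.
\end{proof}

\section{A weighted Gaussian walk}\label{sec:walk}

We replace the jump to a sphere by a Gaussian jump with frozen covariance. A weight in $[\frac12,\frac32]$ corrects its law up to an error of order $e^{-N^2}$.

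Let $\theta=N^{-8}$, $m=N^2$ and $J=N^3$. For symmetric matrices $A,A'$ with $\|A-\Id\|\le\frac12$ and for $\beta,g\in\R^d$ define
\begin{align*}
\zeta(A,g)&=\exp\big(-\tfrac12\log\det A+\tfrac12\langle(\Id-A^{-1})g,g\rangle\big),\\
\chi(A,A',\beta,g)&=\zeta(A,g)\Big[\tfrac12\tr\big((A'-A)(A^{-1}gg^\top A^{-1}-A^{-1})\big)+\langle\beta,A^{-1}g\rangle\Big].
\end{align*}
The function $\zeta(A,\cdot)$ is the density of the centred normal law with covariance $A$ with respect to the standard normal law. As $\|A^{-1}\|\le2$,
\begin{equation}\label{eq:chi}
|\log\zeta|\le\|A-\Id\|(d+\|g\|^2),\qquad |\chi|\le2\zeta\,(d+\|g\|^2)(\|A'-A\|+\|\beta\|).
\end{equation}

Let $B$ be a standard Brownian motion in $\R^d$ and let $U_1,\dots,U_m$ be uniform on $(0,1)$, all independent. Put $s_0=1$ and
\[
\Delta_j=s_{j-1}e^{-JU_j},\qquad s_j=s_{j-1}-\Delta_j,\qquad G_j=\frac{B_{s_{j-1}}-B_{s_j}}{\sqrt{\Delta_j}},\qquad G_j'=\frac{B_{s_j}}{\sqrt{s_j}}.
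\]
Let $\cG$ be the event that $G_1,\dots,G_m,G_0',\dots,G_m'$ all have norm at most $N^2$. Each of these vectors is standard normal, so $\PP(\cG^c)\le(2m+1)2^{d/2}e^{-N^4/4}\le e^{-2N^2}$. For symmetric $A_0,\dots,A_m$ and vectors $\beta_1,\dots,\beta_m$ set
\begin{equation}\label{eq:weight}
\mathsf W=\sum_{k=0}^m\zeta(A_k,G_k')\prod_{j=1}^kJ\chi\big(A_{j-1},A_j,\sqrt{\Delta_j}\,\beta_j,G_j\big).
\end{equation}

\begin{lemma}\label{lem:W}
On $\cG$, consider $\mathsf W$ as a function on the set where all $\|A_j-\Id\|$ and $\|\beta_j\|$ are at most $2\theta$. It takes values in $[\frac12,\frac32]$, it equals $1$ if all $A_j=\Id$ and $\beta_j=0$, and it is $CN^7$-Lipschitz for the maximum of the norms of its arguments.
\end{lemma}

\begin{proof}
By \eqref{eq:chi} we have $|\zeta-1|\le CN^{-4}$ and $|J\chi|\le C/N$, so $|\mathsf W-1|\le C/N$. For $\|g\|\le N^2$, both $\log\zeta$ and the square bracket in $\chi$ are $CN^4$-Lipschitz. Hence each factor $J\chi$ is $CN^7$-Lipschitz, and the $k$-th summand in \eqref{eq:weight} is $C(k+1)2^{-k}N^7$-Lipschitz. It remains to sum over $k$.
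\end{proof}

\begin{lemma}\label{lem:parametrix}
Let $A$ be a symmetric matrix field and $\beta$ a Borel vector field on $\R^d$ with $\|A-\Id\|\le\theta$, $\|\beta\|\le\theta$ and $\|A(y)-A(z)\|\le\theta\|y-z\|^\alpha$. Let $Y$ be the diffusion with generator $\cA'=\frac12\tr(AD^2)+\langle\beta,\nabla\rangle$ and $Y_0=0$. Take $A_j=A(B_{s_j})$ and $\beta_j=\beta(B_{s_j})$ in \eqref{eq:weight}. Then every bounded Borel $\varphi$ satisfies
\[
\big|\E[\ind_\cG\mathsf W\varphi(B_1)]-\E[\varphi(Y_1)]\big|\le Ce^{-N^2}\|\varphi\|_\infty.
\]
\end{lemma}

\begin{proof}
Let $p_s$ be the density of $B_s$. With $g=(z-y)/\sqrt s$ define the kernel $Z_s(y,z)=p_s(z-y)\zeta(A(z),g)$. Differentiation in $y$ and $s$ gives
\[
H_s(y,z):=(\cA'_y-\partial_s)Z_s(y,z)=s^{-1}p_s(z-y)\,\chi\big(A(z),A(y),\sqrt s\,\beta(y),g\big).
\]
By \eqref{eq:chi} and the H\"older condition, $\int|H_s(y,z)|\,dz\le C\theta d^{3/2}s^{\alpha/2-1}$ for $s\le1$. Hence
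\begin{equation}\label{eq:H}
\int_0^t\sup_y\int|H_s(y,z)|\,dz\,ds\le e^{-1}t^{\alpha/2},\qquad t\le1.
\end{equation}
Let $\varphi$ be bounded and continuous. The function
\[
Z_s\varphi(y)=\E\big[\zeta(A(y+\sqrt sB_1),B_1)\,\varphi(y+\sqrt sB_1)\big]
\]
is bounded, and it is smooth with bounded derivatives for $s$ bounded away from $0$. By dominated convergence it tends to $\varphi(y_0)$ as $(s,y)\to(0,y_0)$. We apply It\^o's formula to $Z_{t-s}\varphi(Y_s)$ and let $s\uparrow t$. For the law $\mu_t$ of $Y_t$ this gives the identity of finite signed measures
\[
\mu_t=Z_t(0,\cdot)+\int_0^t\mu_{t-s}H_s\,ds.
\]
Define $\mu_t^0=Z_t(0,\cdot)$ and $\mu_t^k=Z_t(0,\cdot)+\int_{te^{-J}}^t\mu_{t-s}^{k-1}H_s\,ds$. Let $a_k$ be the supremum over $t\le1$ of the total variation norm of $\mu_t-\mu_t^k$. By \eqref{eq:H}, $a_0\le e^{-1}$ and $a_k\le e^{-1}(e^{-J\alpha/2}+a_{k-1})$. Therefore $a_m\le2e^{-N^2}$.

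Unfolding the recursion shows that $\mu_1^m$ is the sum over $k\le m$ of the integrals of $Z_{s_k}(0,\cdot)H_{\Delta_k}\cdots H_{\Delta_1}$ over $\Delta_j\in(s_{j-1}e^{-J},s_{j-1})$. The random variable $\Delta_j$ has conditional density $1/(J\Delta_j)$ on this interval. Given the $U_j$, the vector $(B_{s_k},\dots,B_{s_0})$ has density $p_{s_k}(y_k)\prod_{j\le k}p_{\Delta_j}(y_{j-1}-y_j)$. Comparing term by term, we find $\mu_1^m(\varphi)=\E[\mathsf W\varphi(B_1)]$ for bounded Borel $\varphi$.

Finally, given the $U_j$, the vectors $G_1,\dots,G_k,G_k'$ are independent and standard normal. By \eqref{eq:chi}, the $k$-th summand of $\mathsf W$ is dominated by a product of functions of one of these vectors each, and its $L^2$-norm is at most $2(CJ\theta d)^k\le2^{1-k}$. So $\E[|\mathsf W|\ind_{\cG^c}]\le4e^{-N^2}$, and the lemma follows.
\end{proof}

From now on we replace $B$ by the zero path on $\cG^c$, so that the bounds defining $\cG$ always hold. Consider $x\in D$, $S>0$ and $\Sigma\in\R^{d\times d}$ with
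\begin{equation}\label{eq:cond}
S^{\alpha/2}\le N^{-14},\qquad N^4\sqrt S\le r(x),\qquad\|\Sigma-\sigma(x)\|\le N^{-12}.
\end{equation}
Then $\|\Sigma\|,\|\Sigma^{-1}\|\le2K$. The points $y_j=x+\sqrt S\,\Sigma B_{s_j}$ are within $N^3\sqrt S$ of $x$ and thus lie in $D$. Let $W=W(x,S,\Sigma)$ be the value of \eqref{eq:weight} at
\begin{equation}\label{eq:Aj}
A_j=\Sigma^{-1}(\sigma\sigma^\top)(y_j)\Sigma^{-\top},\qquad\beta_j=\sqrt S\,\Sigma^{-1}b(y_j).
\end{equation}

\begin{propo}\label{prop:step}
Assume \eqref{eq:cond}. Then
\begin{enumerate}[label=(\roman*)]
\item $W\in[\frac12,\frac32]$ and $|W-1|\le N^{13}(\|\Sigma-\sigma(x)\|+S^{\alpha/2})$,
\item replacing $\sigma,b$ in \eqref{eq:Aj} by $\sigma^\nu,b^\nu$ with $\nu\le N^{-12}$ changes $W$ by at most $N^{11}\nu$, and
\item $\PP_x(\tau\le S)\le e^{-N^2}$, and every bounded Borel $\varphi\colon D\to\R$ satisfies
\[
\big|\E[W\varphi(y_0)]-\E_x[\ind_{\{S<\tau\}}\varphi(X_S)]\big|\le Ce^{-N^2}\|\varphi\|_\infty.
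\]
\end{enumerate}
\end{propo}

\begin{proof}
Let $\pi$ be the projection onto the closed ball of radius $N^2$ about $0$. Set
\[
R(y)=\Sigma^{-1}\sigma(x+\sqrt S\,\Sigma\pi(y)),\qquad A=RR^\top,\qquad \beta(y)=\sqrt S\,\Sigma^{-1}b(x+\sqrt S\,\Sigma\pi(y)).
\]
By (A2),
\[
\|R(y)-R(z)\|\le N^3S^{\alpha/2}\|y-z\|^\alpha,\quad\|R-\Id\|\le N\|\Sigma-\sigma(x)\|+N^5S^{\alpha/2},\quad\|\beta\|\le N^2\sqrt S.
\]
Thus $A,\beta$ satisfy the hypotheses of Lemma~\ref{lem:parametrix}, and Lemma~\ref{lem:W} gives (i). The replacement in (ii) changes each $A_j$ and $\beta_j$ by at most $N^3\nu\le\theta$, so Lemma~\ref{lem:W} gives (ii) as well.

Up to its exit from the ball of radius $N^2$, the process $s\mapsto S^{-1/2}\Sigma^{-1}(X_{Ss}-x)$ has the law of the process $Y$ of Lemma~\ref{lem:parametrix}. By the exponential martingale inequality in each coordinate, $Y$ exits by time $1$ with probability at most $2d\exp(-N^4/(16d))\le e^{-N^2}$. If there is no exit, then $S<\tau$. Now (iii) follows from Lemma~\ref{lem:parametrix} and the bound on $\PP(\cG^c)$.
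\end{proof}

The step length is determined by a dyadic version of the distance. For $x\in D$ let
\[
\fj(x)=\min\{j\in\N_0\colon r^{2^{-j}}(x)\ge2^{1-j}\},\qquad\bar r(x)=2^{-\fj(x)},
\]
where $r^{2^{-j}}$ is the approximation of $r$ with accuracy $2^{-j}$. We have $r\ge\bar r$ everywhere, $r\le6\bar r$ where $\fj\ge1$, and $r\le K\bar r$ where $\fj=0$. Thus
\begin{equation}\label{eq:rbar}
\bar r\le r\le N\bar r.
\end{equation}
Deciding whether $\fj(x)\le l$, and finding $\fj(x)$ in that case, requires no accuracy beyond $2^{-l}$. This will allow all levels to use the same walk.

A \emph{seed} $\omega$ consists of $(U_j)$, $(B_{s_j})$ and an independent standard exponential variable $\cE$. Given $(t,x)\in[0,\infty)\times D$ and a seed, put
\[
\rho=\lambda\bar r(x),\qquad S=\rho^2\min\{\cE,N^2\},\qquad\Sigma=\sigma^{\nu}(x)\ \text{ with }\nu=N^{-12}.
\]
These satisfy \eqref{eq:cond}. The walk moves to $(t',x')=(t+S,\,x+\sqrt S\,\Sigma B_1)$. With $W=W(x,S,\Sigma)$ we attach to this step the factor $Q$ and the increment $\xi$ given by
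\begin{equation}\label{eq:Qxi}
Q=W(1-\rho^2c(x')),\qquad\xi=Qh_0(t',x')+W\big(\rho^2h_1(t',x')-h_0(t,x)\big).
\end{equation}
Since $S+\|x'-x\|\le\bar r(x)$, we always have
\begin{equation}\label{eq:sure}
\tfrac14\le Q\le W\le\tfrac32,\qquad|\xi|\le N\bar r(x)^\gamma,\qquad r(x')\le2N\bar r(x).
\end{equation}

\begin{lemma}\label{lem:onestep}
Let $\tilde v=v-h_0$. For all $(t,x)\in[0,\infty)\times D$,
\begin{enumerate}[label=(\roman*)]
\item $\E[W]\le1+\delta$ and $|\tilde v(t,x)-\E[Q\tilde v(t',x')+\xi]|\le\delta$,
\item if $\fj(x)\le L$, then $\E[QV(x')]\le V(x)-\lambda^2N^{-3}$, and
\item if $\fj(x)\le L$, then $\E[Q\phi(x')]\le(1+\delta)\phi(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\widetilde S=\rho^2\cE$, so that $\PP(S\ne\widetilde S)=e^{-N^2}$. Conditioning on $\cE$ in Proposition~\ref{prop:step} and using \eqref{eq:small}, we get $\PP_x(\tau\le\widetilde S)\le\delta^4$ and
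\begin{equation}\label{eq:kernel}
\big|\E[W\varphi(t',x')]-\E_x[\ind_{\{\widetilde S<\tau\}}\varphi(t+\widetilde S,X_{\widetilde S})]\big|\le\delta^4\|\varphi\|_\infty
\end{equation}
for bounded Borel $\varphi$. In particular $|\E[W]-1|\le2\delta^4$. By Lemma~\ref{lem:resolvent}, $v(t,x)$ is within $N^2\delta^4$ of $\E[Qv(t',x')+W\rho^2h_1(t',x')]$. Subtracting $h_0(t,x)$ gives (i).

In the same way, $V(x)$ is within $C\delta^4(N^{19}+\delta^{-2})\le\delta$ of $\E[QV(x')+W\rho^2r_\delta(x')^{-2}]$. If $\fj(x)\le L$, then $\bar r(x)\ge\delta$, and \eqref{eq:sure} gives $W\rho^2r_\delta(x')^{-2}\ge\lambda^2/(8N^2)$. As $\delta\le1/M\le\lambda^2N^{-25}$, this proves (ii).

The Markov property gives $\E_x[\ind_{\{\widetilde S<\tau\}}\phi(X_{\widetilde S})]\le\phi(x)$. Item (iii) follows from \eqref{eq:kernel}, because $\phi\le K$ and $\phi(x)\ge\delta$.
\end{proof}

\section{Error analysis for the multilevel branching walk}\label{sec:error}

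We iterate the step with independent seeds $\omega_1,\omega_2,\dots$, starting from $(0,x)$. This gives positions $\bar X_k\in D$, factors $Q_k$ and increments $\xi_k$, adapted to the filtration $(\cF_k)$ of the seeds. Put
\[
\Pi_k=Q_1\cdots Q_k,\qquad\kappa_l=\inf\{k\ge0\colon\fj(\bar X_k)>l\},\qquad l\ge-1.
\]
Thus $\Pi_0=1$ and $\kappa_{-1}=0$. By Lemma~\ref{lem:onestep}(i), $(1+\delta)^{-k}\Pi_k$ is a supermartingale. Since $(1+\delta)^M\le2$, we have
\begin{equation}\label{eq:mass}
\E[\Pi_\vartheta]\le2\qquad\text{for every stopping time }\vartheta\le M.
\end{equation}

\subsection{Bias estimates}

For $0\le l\le L$ let $\nu_l=2^{-l}M^{-2}$. Define $Q_k^l$, $\xi_k^l$ and $\Pi_k^l$ along the same walk by using the $\nu_l$-approximation of the data in \eqref{eq:Aj} and \eqref{eq:Qxi}. For $k<M$ define the level differences
\[
F_{l,k}=\ind_{\{k<\kappa_l\}}\Pi_k^l\xi_{k+1}^l-\ind_{\{k<\kappa_{l-1}\}}\Pi_k^{l-1}\xi_{k+1}^{l-1}.
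\]
The second term is absent for $l=0$. Computing $F_{l,k}$ requires only $\nu$-approximations with $\nu\ge\nu_l$.

\begin{lemma}\label{lem:data}
For $k<M$ we have $|\Pi_k^l/\Pi_k-1|\le2^{-l}/N$ and $|\Pi_k^l\xi_{k+1}^l-\Pi_k\xi_{k+1}|\le3\cdot2^{-l}\Pi_k$.
\end{lemma}

\begin{proof}
Proposition~\ref{prop:step}(ii) and \eqref{eq:sure} give $|Q_k^l/Q_k-1|\le CN^{11}\nu_l$ and $|\xi_k^l-\xi_k|\le N^{13}\nu_l\le2^{-l}$. Hence $|\Pi_k^l/\Pi_k-1|\le(1+CN^{11}\nu_l)^M-1\le2^{-l}/N$. The second claim follows since $|\xi_{k+1}|\le N$.
\end{proof}

\begin{lemma}\label{lem:bias}
For every starting point $x\in D$,
\[
\Big|w(x)-h_0(0,x)-\sum_{l=0}^L\sum_{k=0}^{M-1}\E[F_{l,k}]\Big|\le\frac\eps N.
\]
\end{lemma}

\begin{proof}
Let $a_k(x)=\E[\Pi_k\ind_{\{k<\kappa_L\}}]$ and $M_0=M/N^2$. By Lemma~\ref{lem:onestep}(ii), the nonnegative sequence $\E[\Pi_kV(\bar X_k)\ind_{\{k<\kappa_L\}}]$ decreases by at least $\lambda^2N^{-3}a_k(x)$ from $k$ to $k+1$. Lemma~\ref{lem:boundary}(iii) therefore gives $\sum_ka_k(x)\le N^{22}\lambda^{-2}\le M_0/N$. So $a_k(x)\le1/N$ for some $k<M_0$, and the supermartingale property gives $a_{M_0}(x)\le2/N$. This holds for every $x$, and neither $x'$ nor $Q$ depends on $t$. The Markov property yields $a_M(x)\le(2/N)^{N^2}\le e^{-N^2}$.

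Let $\vartheta=M\wedge\kappa_L$. Summing Lemma~\ref{lem:onestep}(i) over the steps and using \eqref{eq:mass}, we obtain
\[
\Big|\tilde v(0,x)-\E\Big[\sum_{k<\vartheta}\Pi_k\xi_{k+1}\Big]\Big|\le2M\delta+\E\Big[\Pi_\vartheta\,|\tilde v(T_\vartheta,\bar X_\vartheta)|\Big],
\]
where $T_k$ is the time component of the walk. On $\{\kappa_L\le M\}$ we have $r_\delta(\bar X_\vartheta)\le N\delta$, so Lemma~\ref{lem:boundary}(i) applies. Otherwise we use $|\tilde v|\le N^2$. The last expectation is thus at most $2N^{15}\delta^\gamma+N^2a_M(x)\le M\delta^\gamma$.

The sum of all $F_{l,k}$ telescopes to $\sum_{k<\vartheta}\Pi_k^L\xi_{k+1}^L$. By Lemma~\ref{lem:data} and \eqref{eq:mass}, its mean is within $6M\delta$ of the mean of $\sum_{k<\vartheta}\Pi_k\xi_{k+1}$. The total error is at most $9M\delta^\gamma\le\eps/N$.
\end{proof}

\subsection{Level differences and branching}

We measure the size of $F_{l,k}$ by the importance $I_{l,k}=\Pi_k\psi_{l,k}$, where
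\[
\psi_{l,k}=\begin{cases}2^{-\gamma l}&\text{if }k<\kappa_{l-1},\\ \bar r(\bar X_k)^\gamma&\text{if }\kappa_{l-1}\le k<\kappa_l,\\0&\text{if }k\ge\kappa_l.\end{cases}
\]
The importance can become large along single paths, but its conditional mean cannot grow much.

\begin{lemma}\label{lem:importance}
For $0\le l\le L$ and $0\le k\le k'<M$,
\[
I_{l,0}\le2^{-\gamma l},\qquad I_{l,k+1}\le3NI_{l,k},\qquad|F_{l,k}|\le2NI_{l,k},\qquad\E[I_{l,k'}\mid\cF_k]\le2N^{14}I_{l,k}.
\]
\end{lemma}

\begin{proof}
If $k=\kappa_{l-1}<\kappa_l$, then $\fj(\bar X_k)=l$. So the second regime always begins with $\psi_{l,k}=2^{-\gamma l}$. Together with \eqref{eq:rbar} and \eqref{eq:sure}, this gives the first two bounds.

If $k<\kappa_{l-1}$, then Lemma~\ref{lem:data}, applied at levels $l$ and $l-1$, gives $|F_{l,k}|\le9\cdot2^{-l}\Pi_k$. If $\kappa_{l-1}\le k<\kappa_l$, then $\bar r(\bar X_k)\ge2^{-l}$ and $|F_{l,k}|\le(N\bar r(\bar X_k)^\gamma+3\cdot2^{-l})\Pi_k$. If $k\ge\kappa_l$, then $F_{l,k}=0$. This proves the third bound.

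Let $\psi_k^*$ be equal to $N^{14}2^{-\gamma l}$, $\phi(\bar X_k)$ and $0$ in the three regimes. By Lemma~\ref{lem:boundary}(ii) and \eqref{eq:rbar}, $\bar r^\gamma\le\phi\le N^{14}\bar r^\gamma$ on $\{\fj\le L\}$. Hence $\psi_{l,k}\le\psi_k^*\le N^{14}\psi_{l,k}$, and $\psi_{k+1}^*\le\psi_k^*$ whenever $k<\kappa_{l-1}$. We use Lemma~\ref{lem:onestep}(i) in the first regime and Lemma~\ref{lem:onestep}(iii) in the second to get
\[
\E[\Pi_{k+1}\psi_{k+1}^*\mid\cF_k]\le(1+\delta)\Pi_k\psi_k^*.
\]
Iteration gives the last bound.
\end{proof}

The next lemma converts such bounds into an estimator that is small for every outcome. Fix $k<M$. For $i\le k$ let $\hat I_i\ge0$ be a Borel function of the first $i$ seeds, and let $\hat F$ be a Borel function of the first $k+1$ seeds. Suppose that, for all indices $i<i'\le k$,
\begin{equation}\label{eq:hyp}
\hat I_{i+1}\le M\hat I_i,\qquad\E[\hat I_{i'}\mid\cF_i]\le M\hat I_i,\qquad|\hat F|\le M\hat I_k.
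\end{equation}
If $\hat I_0=0$, then $\hat F=0$ and we set $\Xi=0$. Otherwise we run the following branching process, in which a particle of generation $i$ is labelled by a string of $i$ seeds.

Generation $0$ has one particle. A particle of generation $i<k$ has $M$ candidate children. Each candidate extends the label by a fresh seed and draws a fresh uniform variable $U$. It is retained if
\begin{equation}\label{eq:retain}
MU\hat I_i(\text{parent})<\hat I_{i+1}(\text{candidate}).
\end{equation}
Let $\cN_i$ be the size of generation $i$. Every particle of generation $k$ receives one further fresh seed, and we set
\begin{equation}\label{eq:Xi}
\Xi=\ind_{\{\max_{i\le k}\cN_i\le M^5\}}\;\hat I_0\sum_{\text{generation }k}\hat F/\hat I_k.
\end{equation}
The simulation is abandoned as soon as a generation has more than $M^5$ particles.

\begin{lemma}\label{lem:branch}
Under \eqref{eq:hyp} we have $|\Xi|\le M^6\hat I_0$ and $|\E[\Xi]-\E[\hat F]|\le e^{-M}\hat I_0$.
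\end{lemma}

\begin{proof}
The first bound is immediate. A candidate is retained with conditional probability $\hat I_{i+1}/(M\hat I_i)\le1$, and $\hat I_i=0$ forces $\hat I_{i+1}=0$. Consider a particle of generation $i$ and a function $\varphi$ of the labels of generation $n\ge i$. By induction, the expected sum of $\varphi$ over the descendants of the particle in generation $n$ is $\E[\varphi\hat I_n\mid\cF_i]/\hat I_i$, evaluated at its label. Hence \eqref{eq:Xi} without the indicator has mean $\E[\hat F]$. Also, every particle has at most $M$ expected descendants in any one generation.

Fix $n\le k$ and $s=1/(3M^3)$. For a particle of generation $i\le n$, let $\cN$ be its number of descendants in generation $n$. Let $a=\E[\cN]$ and $f=\E[(1+s)^\cN]-1$, both regarded as functions of its label. We claim that
\[
f\le(1+1/M)^{n-i}sa.
\]
For $i=n$ this is an equality. Suppose that it holds for $i+1$. Then the sum $\Upsilon$ of $f$ over the children of the particle is at most $M\cdot3sM=1/M$. By conditional independence of the subtrees,
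\[
f\le\E[e^\Upsilon-1]\le(1+1/M)\E[\Upsilon]\le(1+1/M)^{n-i}sa.
\]
This proves the claim, and so $\E[(1+s)^{\cN_n}]\le2$. The function $z(1+s)^{-z}$ decreases for $z\ge M^5$. The indicator in \eqref{eq:Xi} therefore changes the mean by at most
\[
M\hat I_0\sum_{n\le k}\E[\cN_n\ind_{\{\cN_n>M^5\}}]\le2M^7(1+s)^{-M^5}\hat I_0\le e^{-M}\hat I_0.\qedhere
\]
\end{proof}

To leave room for the inexact arithmetic of networks we use the following notion. An \emph{implementation} is a family of Borel functions $\hat I_{l,k}$ of $(x,\omega_1,\dots,\omega_k)$ and $\hat F_{l,k}$ of $(x,\omega_1,\dots,\omega_{k+1})$ such that
\begin{equation}\label{eq:impl}
\tfrac14I_{l,k}\le\hat I_{l,k}\le4I_{l,k},\qquad|\hat F_{l,k}-F_{l,k}|\le\delta^2I_{l,k}.
\end{equation}
By Lemma~\ref{lem:data}, $\hat I_{l,k}=\Pi_k^l\psi_{l,k}$ and $\hat F_{l,k}=F_{l,k}$ form an implementation. We call it the standard one.

For any implementation, Lemma~\ref{lem:importance} shows that $(\hat I_{l,i})_{i\le k}$ and $\hat F_{l,k}$ satisfy \eqref{eq:hyp}. Let $\Xi_{l,k}(x)$ be the resulting estimator \eqref{eq:Xi} and let $\Xi_l(x)=\sum_{k<M}\Xi_{l,k}(x)$. Lemmas~\ref{lem:bias}--\ref{lem:branch} give
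\begin{equation}\label{eq:level}
|\Xi_l(x)|\le M^82^{-\gamma l},\qquad\Big|w(x)-h_0(0,x)-\sum_{l=0}^L\E[\Xi_l(x)]\Big|\le\frac{2\eps}N.
\end{equation}
Here we used that the additional bias is at most $(L+1)M(4e^{-M}+2N^{14}\delta^2)\le\eps/N$.

We store each generation in $M^5$ numbered slots and attach the fresh random numbers to the triples (generation, slot, candidate). The same finite set of random numbers then serves all starting points $x$.

\subsection{Global \texorpdfstring{$L^\infty$}{L-infinity}-error analysis}

The estimators $\Xi_l$ are discontinuous in $x$. We therefore evaluate them on a lattice and use the continuity of $w$.

\begin{lemma}\label{lem:cont}
Let $x\in D$.
\begin{enumerate}[label=(\roman*)]
\item If $r(x)\le4\delta$, then $|w(x)-h_0^\delta(0,x)|\le\eps/N$.
\item If $r(x)\ge\delta$ and $\|x-y\|\le e^{-N^2}$, then $y\in D$ and $|w(x)-w(y)|\le\eps/N$.
\end{enumerate}
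\end{lemma}

\begin{proof}
Item (i) follows from Lemma~\ref{lem:boundary}(i) and \eqref{eq:small}.

For (ii) let $S=e^{-N^2}$, $\Sigma=\sigma(x)$ and $z\in\{x,y\}$. By \eqref{eq:small} we have $z\in D$, $r(z)\ge\delta/2$, $S^{\alpha/2}\le\delta^4$ and $\|\Sigma-\sigma(z)\|\le K\delta^4$. So \eqref{eq:cond} holds at $z$. Let $\varphi$ be $v(S,\cdot)$ on $D$ and $0$ elsewhere. The Markov property gives
\[
\big|w(z)-\E_z[\ind_{\{S<\tau\}}\varphi(X_S)]\big|\le N^3\big(S+\PP_z(\tau\le S)\big).
\]
By Proposition~\ref{prop:step}(i) and (iii), $w(z)$ is therefore within $N^{17}\delta^4$ of $\E[\varphi(z+\sqrt S\,\Sigma G)]$, where $G$ is standard normal. The two normal laws that arise for $z=x$ and $z=y$ differ in total variation norm by at most $\|\Sigma^{-1}(x-y)\|/\sqrt S\le K\delta^4$. Hence $|w(x)-w(y)|\le N^{18}\delta^4\le\eps/N$.
\end{proof}

Let $\fg=e^{-N^2}/((2d+1)\sqrt d)$ and $\fD=D\cap\fg\Z^d$. Then $\#\fD\le(1+K/\fg)^d\le e^{N^3}$. With independent copies $\Xi_l^i$ of the random function $\Xi_l$ define
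\begin{equation}\label{eq:estimator}
\hat w(z)=h_0^\delta(0,z)+\sum_{l=0}^L\frac1{n_l}\sum_{i=1}^{n_l}\Xi_l^i(z),\quad z\in\fD,\qquad n_l=\lceil M^{18}4^{-\gamma l}\eps^{-2}\rceil.
\end{equation}
For $x\in D$ let $\bar w(x)=h_0^\delta(0,x)$ if $r^\delta(x)\le2\delta$, and $\bar w(x)=\hat w(\fg\lfloor x/\fg\rfloor)$ otherwise.

We assign unit cost to arithmetic operations, comparisons, integer parts, square roots and exponentials, and to drawing a uniform, normal or exponential number.

\begin{theo}\label{thm:MC}
Let Assumption~\ref{ass} hold and let $\eps\in(0,1)$. For every implementation,
\begin{equation}\label{eq:MC}
\E\Big[\max_{z\in\fD}|w(z)-\hat w(z)|\Big]\le\frac{3\eps}N\qquad\text{and}\qquad\E\Big[\sup_{x\in D}|w(x)-\bar w(x)|\Big]\le\eps.
\end{equation}
Suppose that one evaluation of the $\nu$-approximation costs at most $\bC\nu^{-\eta}$ for every $\nu\in(0,1]$, and use the standard implementation. Then drawing all random numbers and evaluating $\bar w$ at any given point costs at most \eqref{eq:bound}, where $q$ depends only on $\alpha$ and $\eta$.
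\end{theo}

\begin{proof}
By Hoeffding's lemma and \eqref{eq:level}, the centred average of level $l$ at a fixed point is sub-Gaussian with variance proxy $M^{16}4^{-\gamma l}/n_l\le\eps^2/M^2$. The expected maximum of its modulus over $\fD$ is thus at most $(\eps/M)(2\log(2e^{N^3}))^{1/2}$. We sum over $l$ and add $\delta$ and the bias in \eqref{eq:level}. This gives the first bound in \eqref{eq:MC}. The second follows from Lemma~\ref{lem:cont}. The supremum in it is measurable, since it is a continuous function of the finitely many values $\hat w(z)$.

One copy of $\Xi_l$ needs at most $M^C$ operations and evaluations of the data, all with $\nu\ge\nu_l$. The total cost is therefore at most $\bC M^{C+2\eta}\sum_ln_l2^{\eta l}$. By \eqref{eq:small}, the number $a=2^{\gamma l}$ lies in $[1,M^2/\eps]$, so
\[
n_l2^{\eta l}\le a^{\eta/\gamma}+M^{18}a^{\eta/\gamma-2}\eps^{-2}\le2M^{18+2\eta/\gamma}\eps^{-\max\{2,\eta/\gamma\}}.
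\]
Consequently
\begin{equation}\label{eq:cost}
\bC M^{C+2\eta}\sum_{l=0}^Ln_l2^{\eta l}\le\bC M^{C(1+\eta/\alpha)}\eps^{-\max\{2,\eta/\gamma\}}.
\end{equation}
Since $M\le N^{56/\alpha}$ and $dK\log(e/\eps)\ge2$, the right-hand side is at most \eqref{eq:bound} for some $q=q(\alpha,\eta)$.
\end{proof}

\section{ANN approximations and complexity analysis}\label{sec:ANN}

\subsection{ANN descriptions}

We use the same class of networks and the same measure of size as \cite{KK}.

\begin{defi}
An ANN $\Phi$ with widths $l_0,\dots,l_n\in\N$ is a tuple of affine maps $\R^{l_{k-1}}\to\R^{l_k}$, $1\le k\le n$. Its realization $\cR(\Phi)$ is their composition, with $y\mapsto y^+$ applied componentwise between consecutive maps. Its number of parameters is $\cP(\Phi)=\sum_{k=1}^nl_k(l_{k-1}+1)$.
\end{defi}

Zero entries are counted, so placing the samples side by side would square their number. We process them one after another instead.

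A \emph{program} with $R$ real registers is a finite list of instructions. Some registers hold the input, the others start at $0$, and the output is read from designated registers. An instruction applies a map to an affine function of the registers and stores the result in prescribed registers. The map is either the realization of an ANN $\Phi$, in which case the instruction has size $\cP(\Phi)$, or the \emph{selection} $(a,y)\mapsto y\ind_{\{a\ge0\}}$, which has size $1$.

\begin{lemma}\label{lem:program}
Consider a program with $R$ registers whose instructions have total size $P$. If it has no selections, it is realized by an ANN with at most $CR^2P$ parameters. If it has selections, the same is true on any prescribed finite set of inputs.
\end{lemma}

\begin{proof}
Represent a register $y$ by the two neurons $y^+$ and $(-y)^+$. Put these $2R$ neurons between consecutive instructions and carry them through all hidden layers. A layer with $l_k(l_{k-1}+1)$ parameters turns into one with at most
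\[
(l_k+2R)(l_{k-1}+2R+1)\le(1+2R)^2\,l_k(l_{k-1}+1)
\]
parameters. This proves the first claim.

On a finite set of inputs, selections are applied to finitely many pairs $(a,y)$. On these pairs
\[
y\ind_{\{a\ge0\}}=\big(y-\Lambda(-a)^+\big)^+-\big(-y-\Lambda(-a)^+\big)^+
\]
for all sufficiently large $\Lambda$. The right-hand side is an ANN of size $C$.
\end{proof}

\subsection{ANN approximations of the branching walk}

For $H\ge1$ and $\nu\in(0,1)$, some ANN with at most $C\log^3(2H/\nu)$ parameters approximates the product on $[-H,H]^2$ within $\nu$. This is due to Yarotsky \cite[Proposition~3]{Yarotsky}; see \cite[Lemma~5.2]{KK} for a version in terms of width and depth.

\begin{lemma}\label{lem:arith}
Suppose that a function is computed by $n$ additions and multiplications from at most $2n$ inputs and constants. Suppose also that, on a set $E$ of inputs, all numbers that occur have modulus at most $H$. Then an ANN with at most $C(n+\log(H/\nu))^C$ parameters approximates the function on $E$ within $\nu$.
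\end{lemma}

\begin{proof}
Replace each product by a network of accuracy $\nu'=\nu/(n(3H)^n)$ on $[-2H,2H]^2$. If the largest error so far is $a\le1$, then after the next operation it is at most $3Ha+\nu'$. So the error never exceeds $\nu$. Now apply Lemma~\ref{lem:program}.
\end{proof}

\begin{lemma}\label{lem:emulate}
Suppose that the $\nu$-approximations are realizations of ANNs with at most $\bC\nu^{-\eta}$ parameters. Then there is an implementation with the following property. For every $l\le L$ and every value of the random numbers, the map $D\ni x\mapsto\Xi_l(x)$ is computed by a program with at most $M^C$ registers and total size at most $\bC M^{C+2\eta}2^{\eta l}$.
\end{lemma}

\begin{proof}
Selections provide comparisons, Boolean operations and products with $\{0,1\}$-valued registers. They also provide exact multiplication and division by a register whose value lies in a known finite set, at a cost proportional to the size of that set.

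\emph{Step 1: the walk.} Consider one step from $(t,y)$ with a fixed seed. The indicators of $\{\fj(y)=j\}$, $j\le l$, are obtained by comparisons from the networks $r^{2^{-j}}$. For fixed $j$ the numbers $\rho$ and $S$ are constants. The new state and the points $y_0,\dots,y_m$ are then affine in $(t,y,\Sigma)$, and $\Sigma$ is the output of a data network. We compute them for every $j\le l$ and select the correct ones. If $\fj(y)>l$, we freeze the walk.

In this way the following are computed exactly: the indicators of $\{k<\kappa_{l-1}\}$ and $\{k<\kappa_l\}$, the number $\psi_{l,k}$, and, on $\{k<\kappa_l\}$, the values $\rho^2$, $\sqrt S$, $\Sigma$ and all data values for the first $k+1$ steps.

\emph{Step 2: the weights.} Let $l'\in\{l-1,l\}$ be nonnegative. The numbers $\Pi_k^{l'}$ and $\Pi_k^{l'}\xi_{k+1}^{l'}$ are functions of the quantities of Step 1 and of the components $G_j,G_j',\sqrt{\Delta_j}$ of the seeds. They are obtained by additions, multiplications, the exponential series, and the series
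\begin{gather*}
\Sigma^{-1}=(2K)^{-2}\Sigma^\top\sum_{n\ge0}\big(\Id-(2K)^{-2}\Sigma\Sigma^\top\big)^n,\\
A^{-1}=\sum_{n\ge0}(\Id-A)^n,\qquad\log\det A=-\sum_{n\ge1}\frac{\tr((\Id-A)^n)}n.
\end{gather*}
Here $\|\Id-(2K)^{-2}\Sigma\Sigma^\top\|\le1-N^{-4}$ and $\|\Id-A\|\le2\theta$, and the arguments of the exponential have modulus at most $CN^{-4}$. Truncating all series after $M^2$ terms thus changes each $Q_k^{l'}$ and $\xi_k^{l'}$ by at most $e^{-5M}$. It changes the two products by at most $e^{-3M}$.

The truncated computation has at most $M^C$ operations, and all numbers in it have modulus at most $2^M$. By Lemma~\ref{lem:arith}, ANNs of size $M^C$ compute the two products within $2e^{-3M}$. These ANNs receive the seed components as inputs, so their outputs are Borel functions of $x$ and the seeds.

Let $\hat F_{l,k}$ be defined like $F_{l,k}$, with the computed products and the exact indicators. Let $\hat I_{l,k}$ be $\psi_{l,k}$ times the computed value of $\Pi_k^l$ rounded down to a power of $2$. On $\{k\ge\kappa_l\}$ both are set to $0$. On $\{k<\kappa_l\}$ we have $4^{-M}\le\Pi_k\le2^M$ and $\delta^2I_{l,k}\ge\delta^34^{-M}\ge4e^{-3M}$. With Lemma~\ref{lem:data} this proves \eqref{eq:impl}. The rounding takes $CM$ comparisons, and $\hat I_{l,k}$ lies in a known set of at most $M^C$ values. Hence the products and quotients in \eqref{eq:Xi} are computed exactly.

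\emph{Step 3: the population.} Each slot holds an occupancy bit and all quantities of Steps 1 and 2 along the ancestry of its particle. The fresh seed and the variable $U$ of each candidate are constants of the program. So Step 1 applies to each candidate, and \eqref{eq:retain} is a comparison of affine functions of registers. Partial sums of the retention bits give the slots of the retained candidates and detect an overflow. Selections copy the candidates into their slots and discard whatever was computed in empty slots.

Altogether the program has at most $M^C$ registers and instructions. Each instruction has size at most $M^C$ or is a data network with $\nu\ge\nu_l$.
\end{proof}

\subsection{ANN approximations for solutions of elliptic PDEs}

We can now prove the main result. To pass from the lattice to $D$ we take a median over shifted grids, a device familiar in ReLU approximation (cf.\ \cite{LSYZ}).

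\begin{theo}\label{thm:ANN}
For all $\alpha\in(0,1]$ and $\eta\ge0$ there is $q<\infty$ with the following property. Let Assumption~\ref{ass} hold, let $w$ be given by \eqref{eq:w}, and let $\bC\ge1$. Suppose that for every $\nu\in(0,1]$ the data have a $\nu$-approximation whose components are realizations of ANNs with at most $\bC\nu^{-\eta}$ parameters. Then for every $\eps\in(0,1)$ there is an ANN $\Psi_\eps$ such that
\[
\sup_{x\in D}|w(x)-\cR(\Psi_\eps)(x)|\le\eps\qquad\text{and}\qquad\cP(\Psi_\eps)\le\bC\big(dK\log(e/\eps)\big)^q\eps^{-\max\{2,\eta/\gamma\}}.
\]
\end{theo}

\begin{proof}
\emph{Step 1: the lattice.} Use the implementation of Lemma~\ref{lem:emulate}. By Theorem~\ref{thm:MC} we can fix the random numbers so that $|w-\hat w|\le3\eps/N$ on $\fD$. We run the programs for all $\Xi_l^i$ one after another on the same registers and accumulate the sum \eqref{eq:estimator}. Since $\fD$ is finite, Lemma~\ref{lem:program} gives an ANN $\Phi$ with
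\begin{equation}\label{eq:Phi}
\cR(\Phi)=\hat w\ \text{ on }\fD,\qquad\cP(\Phi)\le\bC M^{C+2\eta}\sum_{l=0}^Ln_l2^{\eta l}.
\end{equation}

\emph{Step 2: rounding.} Let $n=2d+1$. For $1\le i\le n$ let $[x]_i\in\fg\Z^d$ be the point with coordinates
\[
\fg\big(i+n\lfloor x_k/(n\fg)-i/n\rfloor\big),\qquad1\le k\le d.
\]
Then $\|x-[x]_i\|\le n\fg\sqrt d=e^{-N^2}$. For $x\in D$, after subtracting a fixed integer, each argument $s$ of the integer part lies in $[0,2^{2N^2})$.

The function $\varsigma(a)=(na+1)^+-(na)^+$ equals $1$ for $a\ge0$ and $0$ for $a\le-1/n$. We replace $s$ successively by $s-2^j\varsigma(s-2^j)$ for $j=2N^2-1,\dots,0$. This produces the fractional part of $s$, and hence $\lfloor s\rfloor$, provided that the fractional part is at most $1-1/n$. For each coordinate the proviso fails for at most one $i$. We have thus obtained ANNs of size $N^C$ with outputs $z_1(x),\dots,z_n(x)$ such that, for every $x\in D$, the equality $z_i(x)=[x]_i$ holds for at least $d+1$ indices $i$.

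Let $\mathfrak m(x)$ be the median of the $n$ numbers $\cR(\Phi)(z_i(x))$. It is computed exactly by sorting with $Cn^2$ maxima and minima. If $r(x)\ge\delta$, then all $[x]_i$ lie in $\fD$ by Lemma~\ref{lem:cont}(ii), and more than half of the $n$ numbers are within $4\eps/N$ of $w(x)$. Hence
\begin{equation}\label{eq:median}
|\mathfrak m(x)-w(x)|\le\eps\qquad\text{if }r(x)\ge\delta.
\end{equation}

\emph{Step 3: the boundary layer.} Put $h(x)=h_0^\delta(0,x)$ and $a(x)=N^2\delta^{-1}(r^\delta(x)-2\delta)^+$. Let $\Psi_\eps$ realize
\[
h+\max\{-a,\min\{a,\mathfrak m-h\}\}.
\]
This value always lies between $h$ and $\mathfrak m$. If $r^\delta(x)\le2\delta$, it equals $h(x)$, and $r(x)\le3\delta$. If $r^\delta(x)\ge3\delta$, then $r(x)\ge2\delta$ and $a(x)\ge N^2\ge|\mathfrak m(x)-h(x)|$, so it equals $\mathfrak m(x)$. In the remaining case $\delta\le r(x)\le4\delta$. In all three cases Lemma~\ref{lem:cont}(i) and \eqref{eq:median} bound the error by $\eps$.

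Steps 2 and 3 form a program without selections that has at most $N^C$ registers. It calls $\Phi$ exactly $n$ times, and its other instructions have total size at most $N^C+2\bC2^{\eta L}$. Lemma~\ref{lem:program}, \eqref{eq:Phi} and \eqref{eq:cost} give the bound on $\cP(\Psi_\eps)$.
\end{proof}

For $\gamma=1$ and $\eta\ge2$ the exponent in Theorem~\ref{thm:ANN} cannot be lowered, even for the Laplace equation on a cube of fixed dimension.

\begin{propo}\label{prop:lower}
Let $0<\eta'<\eta$. There are $d$, $K$ and $\bC$ with the following property. For every sufficiently small $\eps$ there are data that satisfy the hypotheses of Theorem~\ref{thm:ANN} with $\alpha=\gamma=1$, and for which every ANN $\Psi$ with $\sup_D|w-\cR(\Psi)|\le\eps$ has $\cP(\Psi)\ge\eps^{-\eta'}$.
\end{propo}

\begin{proof}
Choose $k\in\N$ and $s>1$ with $\eta'<k/(2s)<\eta$. Let $d=k+1$, $D=(0,1)^d$, $\sigma=\Id$, and let $b$, $c$ and $h_1$ vanish. Let $h_0(t,x)=g(x_1,\dots,x_k)$, where $g$ lies in the unit ball of the H\"older space $C^s([0,1]^k)$. Assumption~\ref{ass} holds with a constant $K$ independent of $g$, and $r(x)=\min_i\min\{x_i,1-x_i\}$ is an ANN.

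By \cite[Theorem~4.1]{YZ}, fully connected ReLU networks of width $2k+10$ with $P$ parameters approximate all such $g$ within $O((P^{-1}\log P)^{2s/k})$. So the hypothesis on the data holds with $\bC$ independent of $g$. The function $w$ is harmonic and attains its boundary values continuously. An ANN that approximates $w$ on $D$ within $\eps$ therefore approximates $g$ within $\eps$ on the face $\{x_d=0\}$.

We conclude with the usual counting argument (cf.\ \cite{Yarotsky,YZ}). By adding disjoint bumps, $g$ can take any values $\pm2\eps$ at $n$ fixed grid points, where $n$ is of order $\eps^{-k/s}$. There are at most $2^P$ sequences of widths with $l_0=d$ and at most $P$ parameters. For each of them, the signs of the realizations form a class of VC-dimension at most $CP^2$ \cite{GJ}. If $P$ parameters suffice for all choices of signs, Sauer's lemma gives $2^n\le2^P(n+1)^{CP^2}$. Hence $P\ge C^{-1}(n/\log(n+1))^{1/2}$, which exceeds $\eps^{-\eta'}$ for small $\eps$.
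\end{proof}

\begin{remark}
We close with the scope and the limits of these results.
\begin{enumerate}[label=(\roman*)]
\item The setting of \cite[Theorem~5.6]{KK} is the case of convex $D$, $\sigma=\Id$, vanishing $b$, $c$, $h_1$, and $\alpha=\gamma=1$. There $K$ and $\bC$ are polynomial in the quantities listed in that theorem. Its exponent of $\eps^{-1}$ can thus be taken to be any number greater than $\max\{2,\eta\}$. By Remark~\ref{rem:lifetime}, the same holds for \eqref{eq:pde} with constant coefficients and Lipschitz $g$, with a constant that is polynomial in $\|b\|$.
\item The exponent $2$ in Theorem~\ref{thm:MC} cannot be lowered for methods that use point values of the data. For $D=(-1,1)$, $\sigma=1$, $b=c=h_0=0$ and $h_1(t,y)=f(y)$ one has $w(0)=\int_{-1}^1(1-|y|)f(y)\,dy$, and randomized integration of bounded functions needs order $\eps^{-2}$ evaluations \cite{Novak}. This argument does not apply to networks. We do not claim that the exponent in Theorem~\ref{thm:ANN} is optimal when $\eta<2$ or $\gamma<1$.
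\item The value of $q$ obtained here is large. For the Poisson equation on convex domains, the bounds of \cite{Beznea} have a much smaller power of $d$. As in \cite{KK}, we bound the number of parameters and not their magnitude.
\end{enumerate}
\end{remark}

\end{document}
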